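# Alternating Updates in Sparse Functional Kernel Machine Regression Can Lose Linear Effects and Can Need $\lambda^{-6/5}$ Sweeps to Suppress a Noise Feature

Claude

*Autonomous unpublished manuscript*

**Abstract:** Sparse kernel machine regression gives each feature a lasso-penalized weight. It is computed by alternating a ridge fit with a Gauss–Newton update of the weights, during which the representer coefficients are frozen. We prove two limits of this scheme for the Gaussian kernel and a fixed number of features. First, take features with a density bounded above and below on a cube, and a nondegenerate exponential-polynomial signal. Let the ridge parameter $\lambda_1$ be nonrandom and polynomially small, and let the lasso parameter lie between $n^{1/2+\xi}(\lambda_1+1/n)$ and a small constant. With probability tending to one, the first update keeps exactly one of the features in which the signal is affine or constant, and the others never return. Second, take Gaussian features, exactly one of which is noise, and both tuning parameters of order $\lambda=n^{-\kappa}$, $0<\kappa<5/7$. For every nonzero signal in the initial kernel space, bringing the noise weight down to $\lambda^\eta$, $1/5<\eta<1/4$, takes between $\lambda^{-1}$ and $\lambda^{-6/5}$ sweeps, up to logarithmic factors. An explicit signal attains the exponent $6/5$.

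**Keywords:** Gauss–Newton method; heat equation; iteration complexity; kernel machine; selection consistency

## 1. Introduction

Functional predictors, such as activity curves from a wearable device, are often reduced to principal component scores before they enter a nonlinear regression. Naiman and Song [1] select among these scores by placing penalized weights inside a kernel. Their consistency theorem concerns a global minimizer of a nonconvex objective. What is computed is the output of an alternating algorithm, for which they state a descent property. We ask how much more can be guaranteed for that algorithm.

Their simulations contain a clue. One relevant score enters the signal linearly. An ordinary linear lasso finds it in 100 of 100 replicates, and the lasso version of the kernel method finds it in none. We show that the weight update distinguishes features, to leading order, only through second derivatives of the signal. This yields an inconsistency theorem and a sharp worst-case exponent for the number of sweeps.

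### 1.1. Algorithms with Frozen Coefficients

Linearizing the kernel in its weights with the coefficients held fixed is the basis of Allen's KNIFE [2]. Chen, Zhang, Kosorok and Liu [4] add a line search and prove stationarity of the output under regularity conditions. Fang, Kim and Schaumont [3] freeze the coefficients along the whole selection path and obtain sparsistency under incoherence conditions. We know of no earlier bound on the number of sweeps for this type of algorithm.

The general contrast between alternating and eliminating the linear parameters is classical [5], and is examined for learned kernels in [6]. Zou and Ding [7] prove a polynomial iteration lower bound for a different, linear scheme, namely backfitting of additive Gaussian processes.

### 1.2. Feature Selection

When the coefficients are refitted at every value of the weights, the objective itself penalizes noise features [8]. Ruan, Liu and Jordan [9] show that its nontrivial population stationary points discard independent Gaussian noise features. We give a quantitative form of this effect, and show that the alternating algorithm can exploit it only slowly.

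Sections 2 and 3 describe the model and the algorithm, and Section 4 states the results. Section 5 returns to the simulation in [1], and Section 6 records the scope of the results. All proofs are in Appendix A.

## 2. Model and Estimation

As in the theory of [1], we treat the scores as observed and omit scalar covariates. The data are independent copies of
$$y=f(z)+\epsilon,\qquad z\in\mathbb R^s,\quad \epsilon\sim N(0,\sigma^2),$$
where $s$ and $\sigma>0$ are fixed and $\epsilon$ is independent of $z$. We write $\langle\cdot,\cdot\rangle_n$ and $\|\cdot\|_n$ for the empirical inner product and norm. For functions, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(P)$, where $P$ is the law of $z$.

Let $\mathcal H$ be the reproducing kernel Hilbert space of $\mathcal K(v,w)=e^{-|v-w|^2}$. Let $K_\gamma$ have entries $\mathcal K(\gamma\circ z_i,\gamma\circ z_k)$, where $\circ$ is the entrywise product, and write $h\circ\gamma$ for the function $z\mapsto h(\gamma\circ z)$. The lasso version of the objective in [1] is
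$$J(\alpha,\gamma)=\tfrac12\|Y-K_\gamma\alpha\|_n^2+\tfrac{\lambda_1}2\alpha^\top K_\gamma\alpha+\lambda_2\|\gamma\|_1. \tag{1}$$
For given $\gamma$ it is minimized by $\alpha=(K_\gamma+n\lambda_1I)^{-1}Y$. Denote the minimum by $\hat Q(\gamma)$, and put
$$\hat h=\sum_k\alpha_k\mathcal K(\cdot,\gamma\circ z_k),\qquad \hat f=\hat h\circ\gamma,\qquad e=Y-K_\gamma\alpha=n\lambda_1\alpha .$$
Freeze this $\alpha$ and set $F(\gamma')=K_{\gamma'}\alpha$. Completing the square, as in [1, Lemma 2], gives
$$J(\alpha,\gamma')=\tfrac12\|F(\gamma)+e/2-F(\gamma')\|_n^2+\lambda_2\|\gamma'\|_1+\text{const}. \tag{2}$$

**Lemma 1.** *Let all $\gamma_j>0$, $\theta_j=\log\gamma_j$ and $D_j(h)=\|h\|_{\mathcal H}^2-\frac12\|\partial_jh\|_{\mathcal H}^2$. At $\gamma'=\gamma$,*
$$\frac{\partial F_i}{\partial\theta_j}=-\Big(\hat f+\frac{\partial_j^2\hat f}{2\gamma_j^2}\Big)(z_i),\qquad \frac{\partial\hat Q}{\partial\theta_j}=\frac{\lambda_1}2D_j(\hat h)+\lambda_2\gamma_j. \tag{3}$$

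The first identity is the classical heat equation for the Gaussian kernel. It says that changing the weight of a linear feature, or of a noise feature, merely rescales the frozen fit to leading order.

## 3. Implementation and Algorithm

A proximal Gauss–Newton update from $\tilde\gamma$ solves
$$\min_{\gamma'\in\mathbb R^s}\ \tfrac12\big\|F(\gamma)+e/2-F(\tilde\gamma)-\nabla F(\tilde\gamma)(\gamma'-\tilde\gamma)\big\|_n^2+\lambda_2\|\gamma'\|_1. \tag{4}$$
This is problem (8) of [1].

**Algorithm 1** (from [1]). Start at $\gamma^{(0)}=(\gamma_0,\dots,\gamma_0)$, with $\gamma_0>0$ fixed. Sweep $r+1$ has two steps.

1. Compute $\alpha$ at $\gamma=\gamma^{(r)}$.
2. Starting from $\tilde\gamma=\gamma^{(r)}$, iterate (4) any positive number of times, or to convergence. Call the result $\gamma^{(r+1)}$.

The bandwidth $p$ of [1] corresponds to $\gamma_0=p^{-1/2}$. We call a solution of (4) with $\tilde\gamma=\gamma=\gamma^{(0)}$ the *first update*. It is also the selection step of the fast scheme [1, Algorithm 2] when the linearized problem is solved once. A feature is *kept* if its weight is nonzero.

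The next observation is due to Allen [2].

**Lemma 2.** *If $\lambda_2>0$ and $\tilde\gamma_j=0$, every solution of (4) has $\gamma'_j=0$.*

## 4. Theoretical Limits

Call feature $j$ *flat* if $\partial_j^2f\equiv0$, and *curved* otherwise. Irrelevant features are flat, and so are features that enter linearly.

**Assumption 1.** *The law $P$ has a density on $[0,1]^s$ bounded away from zero and infinity. The signal $f$ is an exponential polynomial, that is, a real-valued finite sum of terms $\pi(z)e^{c\cdot z}$ with $\pi$ a polynomial and $c\in\mathbb C^s$. At least one feature is flat. The function $f$ and the functions $\partial_j^2f$, for curved $j$, are linearly independent.*

**Theorem 1.** *Under Assumption 1, fix $C_0\ge1$ and $0<\xi<1/2$. There is $\lambda_*>0$ such that the following hold with probability tending to one.*

*(i) For all $\lambda_1\in[n^{-C_0},n^{-\xi}]$ and all $\lambda_2\in[0,\lambda_*]$, the first update keeps at least one flat feature.*

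*(ii) Let $\lambda_1$ be a nonrandom sequence in that range. For all $\lambda_2\in[n^{1/2+\xi}(\lambda_1+1/n),\lambda_*]$, the first update keeps every curved feature and exactly one flat feature.*

Lemma 2 makes the omissions permanent, which gives the following.

**Corollary 1.** *Under the conditions of Theorem 1(ii), with probability tending to one, every later iterate of Algorithm 1 keeps at most one flat feature, even if $\lambda_2>0$ is changed along the way. In particular, the algorithm fails to recover the support of any fixed linear model with at least two nonzero slopes.*

If all flat features are irrelevant, part (i) gives a false positive in the first update for every tuning in the stated ranges, including data-driven ones.

We turn to the regime recommended in [1], where $\lambda_1$ and $\lambda_2$ have the same order.

**Assumption 2.** *The features are $z=(x,u)\sim N(0,I_{d+1})$, with $x\in\mathbb R^d$. The signal is $f(z)=h_0(\gamma_0x)$ for a nonzero $h_0$ in the $d$-variate Gaussian kernel space. The tuning is $\lambda_1=\lambda=n^{-\kappa}$ and $\lambda_2=\vartheta\lambda$, with $0<\kappa<5/7$ and $\vartheta>0$ fixed.*

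Write $\gamma=(a,b)$, where $b$ is the weight of the noise feature $u$. Fix $\eta\in(1/5,1/4)$ and let
$$T=\min\{r:\ b^{(r)}\le\lambda^\eta\}.$$

**Theorem 2.** *Under Assumption 2 there is a constant $C$ such that the following hold with probability tending to one.*

*(i) The weights $b^{(0)},\dots,b^{(T)}$ are positive, and*
$$\lambda^{-1}(\log n)^{-C}\le T\le\lambda^{-6/5}(\log n)^{C}.$$

*(ii) If $d=1$, $\gamma_0\ge0.51$ and $f(x)=Axe^{-x^2/4}$ with $A\ge20\sqrt\vartheta$, then*
$$T\ge\lambda^{-6/5}(\log n)^{-C}.$$

*(iii) The map $b\mapsto\hat Q(\gamma_0,\dots,\gamma_0,b)$ is strictly increasing on $[\lambda^\eta,\gamma_0]$.*

The worst-case exponent is therefore exactly $6/5$, and the lower bounds also apply to the time of exact deletion. For the tuning $\lambda=n^{-1/(1+\psi)}$ of [1, Theorem 2] with $2/5<\psi<1$, the example needs $n^{6/(5+5\psi)+o(1)}$ sweeps, each of which solves an $n\times n$ system.

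By (iii), the delay is caused by freezing $\alpha$. Repeatedly halving $b$, down to $\lambda^\eta$, and refitting takes $O(\log n)$ steps and lowers the objective each time.

The exponent comes from a balance of two forces on $\log b$. The lasso penalty contributes $\lambda b$. The ridge bias in the quadratic component of the fit in $u$ contributes $\lambda^2/b^4$. Their sum is smallest at $b\asymp\lambda^{1/5}$, while the curvature of the frozen problem stays of order one up to logarithms.

## 5. The Published Simulation Revisited

The signal in Scenario 2 of [1] satisfies Assumption 1 as a function of the true transformed scores. The following frequencies, out of 100, are taken from Tables 3 and 4 of that paper.

| Relevant score | Second derivative of the signal | Kernel lasso | Linear lasso |
|---|---|---|---|
| $\zeta^1_1$ | nonconstant | 100 | 10 |
| $\zeta^1_3$ | nonconstant | 97 | 100 |
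| $\zeta^2_7$ | nonconstant | 100 | 100 |
| $\zeta^1_4$ | zero | 0 | 100 |
| $\zeta^2_2$ | constant | 3 | 100 |

The omissions follow the pattern of (3). The last row would do so as well if the lasso solver fits an intercept, since centering removes a constant second derivative. We do not claim that Theorem 1 reproduces the experiment. That experiment uses estimated scores and estimated tuning, with 36 features and $n=750$, and in most replicates it keeps no flat feature at all.

## 6. Conclusions

Freezing the representer coefficients can prevent support recovery, and it can impose a polynomial number of sweeps where a logarithmic number of refits suffices.

Our results concern the Gaussian kernel, the lasso penalty and the unconstrained update (4). Theorem 1(ii) does not cover a ridge parameter estimated from the responses. Theorem 2 treats one noise feature, and its upper bound stops at the threshold $\lambda^\eta$. We have not bounded the remaining time until that weight is exactly zero.

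## Appendix A. Proofs

Throughout, $c$ and $C$ are positive constants and $L$ is a quantity of the form $C(\log n)^C$. They may change from line to line, but do not depend on $\gamma$ or on the sweep.

### A.1. Proofs of Lemmas 1 and 2

Let $\omega\sim N(0,2I_s)$, so that $\mathcal K(v,w)=Ee^{i\omega\cdot(v-w)}$. For a finite signed measure $\nu$, put $h_\nu=\int\mathcal K(\cdot,w)\,\nu(dw)$ and $\hat\nu(\omega)=\int e^{-i\omega\cdot w}\nu(dw)$. Then
$$h_\nu(v)=E[\hat\nu e^{i\omega\cdot v}],\qquad\|h_\nu\|_{\mathcal H}^2=E|\hat\nu|^2,\qquad D_j(h_\nu)=E[(1-\omega_j^2/2)|\hat\nu|^2].$$
The fit $\hat h$ corresponds to $\nu=\sum_k\alpha_k\delta_{\gamma\circ z_k}$, whose total variation is at most $\|Y\|_n/\lambda_1$.

Let $\ell_\tau$ be the density of $N(0,2\operatorname{diag}(1+\tau_j)^2)$ relative to $N(0,2I_s)$. For $\gamma'=\gamma\circ(1+\tau)$,
$$F_i(\gamma')=E[\ell_\tau\hat\nu e^{i\omega\cdot(\gamma\circ z_i)}],\qquad \langle e,F(\gamma')\rangle_n=\lambda_1E[\ell_\tau|\hat\nu|^2]. \tag{A1}$$
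At $\tau=0$ we have $\partial\ell_\tau/\partial\tau_j=\omega_j^2/2-1$. This gives the first identity in (3). The second follows from (2) and the envelope theorem.

For Lemma 2, note that $F$ is even in each weight. Its $j$th partial derivative vanishes at $\tilde\gamma_j=0$, so $\gamma_j'$ enters (4) only through the penalty. ∎

We will use two further facts. First, $\sup|\partial^mh|\le C_m\|h\|_{\mathcal H}$ for every $h\in\mathcal H$ and every multi-index $m$. Second, if $\nu$ has total variation at most $n^C$, then
$$E\big[(1+|\omega|^4)e^{C|\omega|^2/\log n}|\hat\nu|^2\big]\le L\|h_\nu\|_{\mathcal H}^2+n^{-10}. \tag{A2}$$
To see this, split the expectation at $|\omega|^2=C'\log n$ with $C'$ large, and use $|\hat\nu|\le n^C$ on the tail.

### A.2. Proof of Theorem 1

Here $\gamma=\gamma^{(0)}$. Put $\delta=n^{\xi/8}(\lambda_1+1/n)^{1/2}$, which tends to zero.

**Step 1: empirical error.** Let $S=K_\gamma(K_\gamma+n\lambda_1I)^{-1}$, and identify $f$ with its vector of sample values. Since $\lambda_1\|\hat h\|_{\mathcal H}^2=Y^\top S(I-S)Y/n$,
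$$\|\hat f-f\|_n^2+\lambda_1\|\hat h\|_{\mathcal H}^2\le\frac2n\big\{f^\top(I-S)f+\epsilon^\top S\epsilon\big\}.$$
Moreover,
$$f^\top(I-S)f/n=\min_h\{\|f-h\circ\gamma\|_n^2+\lambda_1\|h\|_{\mathcal H}^2\}.$$

Gaussian convolution is a bijection on exponential polynomials. Hence $f(v/\gamma_0)=\int\mathcal K(v,w)g(w)\,dw$ for some exponential polynomial $g$. Truncating the integral to $|w|\le C\sqrt{\log n}$ gives an $h$ with norm $n^{o(1)}$ and with $|f-h\circ\gamma|\le1/n$ on the cube.

Next expand $\mathcal K(v,w)=e^{-|v|^2-|w|^2}\sum_k(2v\cdot w)^k/k!$. The terms with $k\le\log n$ give a matrix of rank at most $(1+\log n)^s$. The remainder is positive semidefinite with diagonal $o(n^{-C_0})$. Thus $\operatorname{tr}S\le L$ at $\lambda_1=n^{-C_0}$.

Since $\epsilon^\top S\epsilon$ decreases in $\lambda_1$, Markov's inequality gives, with probability tending to one and for all $\lambda_1$ in the range,
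$$\|\hat f-f\|_n^2+\lambda_1\|\hat h\|_{\mathcal H}^2\le n^{o(1)}(\lambda_1+1/n). \tag{A3}$$

**Step 2: second derivatives.** We use a sampling inequality in the manner of [12]. Divide the cube into cells of side $\varrho\asymp n^{-\xi/(8s+32)}$. Fix $k$ with $\varrho^{k-1}n^{C_0}\le1/n$.

Apply Hoeffding's inequality to the cell counts and to the Gram matrices of the rescaled monomials, and take a union bound. With probability tending to one, each cell contains at least $cn\varrho^s$ sample points. On the same event, the mean of $\pi^2$ over those points is at least $c\sup_{\rm cell}\pi^2$ for every polynomial $\pi$ of degree at most $k$.

On a cell, derivatives of $\pi$ of order at most two are bounded by $C\varrho^{-2}\sup_{\rm cell}|\pi|$. Taking $\pi$ to be the Taylor polynomial of a smooth function $g$ gives
$$\|g\|_{C^2}\le C\varrho^{-2-s/2}\|g\|_n+C\varrho^{k-1}\|g\|_{C^{k+1}}.$$
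By (A3), $\|\hat f-f\|_{C^{k+1}}\le Cn^{C_0}$. Therefore
$$\|\hat f-f\|_{C^2}=o(\delta). \tag{A4}$$

**Step 3: the lasso problem.** Let $X$ and $X^*$ have columns
$$X_j=\hat f+\partial_j^2\hat f/(2\gamma_0^2),\qquad X_j^*=f+\partial_j^2f/(2\gamma_0^2),$$
evaluated at the sample. Put $w=\gamma'/\gamma_0$ and $\mu=\gamma_0\lambda_2$. By Lemma 1, the first update minimizes
$$\tfrac12\|X(w-\mathbf 1)\|_n^2+\sum_jd_j(w_j-1)+\mu\|w\|_1,\qquad d_j=\tfrac{\lambda_1}2D_j(\hat h).$$
By (A2)–(A4), $\|X_j-X_j^*\|_n\le\delta$ and $|d_j|\le\delta^2$.

All flat features have $X_j^*=f$. The distinct columns of $X^*$ have a Gram matrix converging to a nonsingular limit. Comparing a minimizer with $w=\mathbf 1$ gives
$$\tfrac12\|X(w-\mathbf 1)\|_n^2+\mu\|w\|_1\le s\mu+C\delta^2|w-\mathbf 1|. \tag{A5}$$

Suppose that all flat coordinates of $w$ vanish. Then $|w-\mathbf 1|\ge1$ and $\|X(w-\mathbf 1)\|_n\ge c|w-\mathbf 1|$. This contradicts (A5) if $\lambda_*$ is small, and proves (i).

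**Step 4: at most one flat feature.** In the range of (ii),
$$\delta/\mu\to0,\qquad \delta^2/\mu\le Cn^{-1/2-3\xi/4}.$$
So (A5) gives $\|w\|_1\le C$ and $\|X^*(w-\mathbf 1)\|_n\le C(\sqrt\mu+\delta)$. For small $\lambda_*$, every curved $w_j$ is therefore positive, and so is the sum of the flat $w_j$.

Put $V=-X(w-\mathbf 1)/\mu$. The optimality conditions state that
$$\langle X_j,V\rangle_n-d_j/\mu=\operatorname{sign}(w_j)\quad\text{whenever }w_j\ne0. \tag{A6}$$
Let $V_0$ be the element of the span of $X^*$ with $\langle X_j^*,V_0\rangle_n=1$ for all $j$. It depends only on the design.

The vector $V$ is within $C\delta/\mu$ of this span. Equation (A6) holds with right side $1$ for every curved feature and for at least one flat feature. Hence $\|V-V_0\|_n\le C\delta/\mu$. The left side of (A6) is then $1+o(1)$ for every $j$, so no $w_j$ is negative.

If two flat features $j\ne k$ are kept, subtracting their equations (A6) gives
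$$|Z_{jk}|\le C\delta^2/\mu\le Cn^{-1/2-3\xi/4},\qquad Z_{jk}:=\langle X_j-X_k,V_0\rangle_n. \tag{A7}$$
Since $\lambda_1$ is nonrandom, $Z_{jk}=\langle m,Y\rangle_n$ for a vector $m$ determined by the design.

It remains to bound $\|m\|_n$ from below. The coefficients of $V_0$ converge to those of a function $V_\infty$ with $\langle f,V_\infty\rangle=1$. The operator $\partial_j^2-\partial_k^2$ maps the polynomials onto themselves, and polynomials are dense in $L^2(P)$. So some polynomial $g$ has $\langle(\partial_j^2-\partial_k^2)g,V_\infty\rangle\ne0$.

Apply (A4) to the noiseless responses $g(z_i)$. It shows that $\langle m,g\rangle_n$ has a nonzero limit, whence $\|m\|_n\ge c$ with probability tending to one. Given such a design, $Z_{jk}$ is Gaussian with standard deviation at least $c/\sqrt n$. The event (A7), whose outer bound does not involve $\lambda_2$, thus has probability tending to zero. A union bound over pairs proves (ii). ∎

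### A.3. Proof of Theorem 2(i) and (iii)

**Step 1: the population objective.** Let $\mathsf T_\gamma$ be the integral operator on $L^2(P)$ with kernel $\mathcal K(\gamma\circ z,\gamma\circ z')$. Define
$$R(\gamma)=\min_h\big\{\tfrac12\|f-h\circ\gamma\|^2+\tfrac\lambda2\|h\|_{\mathcal H}^2\big\}=\tfrac\lambda2\langle f,(\mathsf T_\gamma+\lambda)^{-1}f\rangle .$$
Let $h_\gamma$ be the minimizer, $e_\gamma=f-h_\gamma\circ\gamma$ and $Q=R+\lambda_2\|\gamma\|_1$. The function $h_\gamma$ has the form $h_\nu$ with total variation at most $\|f\|/\lambda$. As in Lemma 1, the gradient $g=\nabla_\theta Q$ has entries
$$g_j=\tfrac\lambda2D_j(h_\gamma)+\lambda_2\gamma_j .$$
We write $g_b$ for the last entry.

Put $\chi=\sqrt{1+8b^2}$ and $q=(\chi-1)/(\chi+1)$. Under $N(0,1)$, the kernel $e^{-b^2(u-u')^2}$ has eigenvalues $(1-q)q^k$ and orthonormal eigenfunctions
$$\chi^{1/4}e^{-(\chi-1)u^2/4}He_k(\sqrt\chi\,u)/\sqrt{k!},$$
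where $He_k$ are the Hermite polynomials [10, Section 4.3.1].

The constant function has only even coefficients in this basis. Since $E\,He_{2l}(N(0,1+q))=(2l-1)!!\,q^l$, its squared coefficient of order $2l$ is
$$\pi_l=\sqrt\chi\,m_l\nu_l=\sqrt{1-q^2}\,m_lq^{2l},\qquad m_l=\binom{2l}l4^{-l},\quad\nu_l=(1-q)q^{2l}.$$
These numbers sum to one.

Let $\mu_k\le1$ be the eigenvalues of the operator $\mathsf T_a$ in the variables $x$, and let $f_k$ be the coefficients of $f$ in its eigenbasis. Put $t_l=\lambda/\nu_l$ and $B_l=\sum_kf_k^2t_l^2/(\mu_k+t_l)^2$. Then
$$R=\frac\lambda2\sum_{k,l}\frac{f_k^2\pi_l}{\mu_k\nu_l+\lambda},\qquad\|h_\gamma\|_{\mathcal H}^2=\sum_{k,l}\frac{f_k^2\pi_l\mu_k\nu_l}{(\mu_k\nu_l+\lambda)^2},\qquad\|e_\gamma\|^2=\sum_l\pi_lB_l. \tag{A8}$$

With $\bar l=\sum_ll\pi_l=q^2/\{2(1-q^2)\}$, we have
$$\frac{d\log\pi_l}{d\log q}=2(l-\bar l),\qquad\frac{d\log\nu_l}{d\log q}=2(l-\bar l)-\frac q{1-q^2},\qquad\frac{d\log q}{d\log b}=\frac2\chi .$$
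Differentiating $R$ gives
$$g_b=\lambda_2b+\frac2\chi\operatorname{Cov}_\pi(l,B_l)+\frac q{(1+q)^2}\lambda\|h_\gamma\|_{\mathcal H}^2. \tag{A9}$$
The covariance is nonnegative because $B_l$ increases with $l$. The positivity of $g_b$ is the effect identified in [9].

Set $\Lambda=\lambda\log^2n$ and
$$\mathcal G=\{\gamma\in(0,\infty)^s:\ Q(\gamma)\le2\Lambda,\ b\ge\lambda^\eta/2\}.$$
At $\gamma^{(0)}$ we have $\sum_kf_k^2/\mu_k<\infty$, so (A8) gives
$$R(\gamma^{(0)})\le C\lambda\sum_l\min(1,1/t_l)\le C\lambda\log n .$$
Thus $Q(\gamma^{(0)})\le\Lambda$. On $\mathcal G$, the definition of $Q$ and (A2) give
$$\|\gamma\|_1\le L,\qquad\|h_\gamma\|_{\mathcal H}\le L,\qquad\|e_\gamma\|^2\le L\lambda,\qquad|g|\le L\lambda .$$

We claim that on $\mathcal G$,
$$g_b\ge c(\lambda b+\lambda^2b^{-4})\ge c\lambda^{6/5}. \tag{A10}$$
For $b\ge\lambda^{1/6}$, the first term of (A9) suffices.

For smaller $b$ we have $q\asymp b^2$, $\pi_0\asymp1$ and $\pi_1\asymp\nu_1\asymp b^4$. The indices with $\mu_k\nu_0<4\lambda$ carry at most $25B_0=o(1)$ of the mass $\sum_kf_k^2$. For every other index,
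$$\frac{t_1}{\mu_k+t_1}\ge\frac{2t_0}{\mu_k+t_0}\qquad\text{and}\qquad\frac{t_1}{\mu_k+t_1}\ge\frac{c\lambda}{b^4}.$$
Hence $\operatorname{Cov}_\pi(l,B_l)\ge\pi_0\pi_1(B_1-B_0)\ge c\lambda^2b^{-4}$, which proves (A10).

**Step 2: sampling error.** Put $\delta=(n\lambda)^{-1/2}$. The condition $\kappa<5/7$ means that $\delta\le\lambda^{1/5+c}$. We show that, with probability tending to one and uniformly on $\mathcal G$,
$$\|\hat h-h_\gamma\|_{\mathcal H}\le L\delta,\qquad|\nabla_\theta\hat Q-g|\le L\lambda\delta. \tag{A11}$$

We follow the operator method of [11] and use the Hilbert-space Bernstein inequality [11, Proposition 2]. If $E\|X\|^m\le m!\,v^2M^{m-2}$ for all $m\ge2$, then for $t\ge1$ the mean of $n$ independent copies is within $C(v\sqrt{t/n}+Mt/n)$ of $EX$ with probability at least $1-2e^{-t}$.

Fix $\gamma\in\mathcal G$. Let $\phi=\mathcal K(\cdot,\gamma\circ z)$ and $\Sigma=E\,\phi\otimes\phi$, with empirical version $\hat\Sigma$. Let $U=(\Sigma+\lambda)^{-1/2}$, so that $\|U\phi\|_{\mathcal H}^2\le1/\lambda$.

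The eigenvalues of $\Sigma$ are $\prod_j(1-q_j)q_j^{k_j}$, with $1-q_j\ge1/L$. Therefore $E\|U\phi\|_{\mathcal H}^2=\operatorname{tr}\Sigma(\Sigma+\lambda)^{-1}\le L$. Also $|y-h_\gamma\circ\gamma|\le|\epsilon|+L$.

Apply Bernstein's inequality with $t=C\log n$ to $U\phi\otimes U\phi$, in Hilbert–Schmidt norm, and to $(y-h_\gamma\circ\gamma)U\phi$. With $P_n-P$ denoting sample mean minus expectation,
$$\|U(\hat\Sigma-\Sigma)U\|\le\tfrac12,\qquad\|U(P_n-P)[(y-h_\gamma\circ\gamma)\phi]\|_{\mathcal H}\le Ln^{-1/2}.$$
Since
$$\hat h-h_\gamma=(\hat\Sigma+\lambda)^{-1}(P_n-P)[(y-h_\gamma\circ\gamma)\phi],$$
the first bound in (A11) holds at $\gamma$.

On the event $\max_i(|z_i|+|y_i|)\le\log n$, both fits are $n^C$-Lipschitz in $\gamma$. A union bound over a net of $\mathcal G$ of polynomial size makes the bound uniform. The second bound in (A11) follows from (3), (A2) and Cauchy–Schwarz.

By (A9), the segment in part (iii) lies in $\mathcal G$. So (A10) and (A11) prove (iii).

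**Step 3: curvature of the frozen problem.** For each coordinate $j$, expansion in Hermite polynomials gives
$$\|\partial_j^2\varphi\|^2\le6\|\varphi\|^2+\sqrt6\,\|\varphi\|\,\|\partial_j^4\varphi\|.$$
Indeed, $m(m-1)\le6$ for $m\le3$, while $m(m-1)\le6(m-2)(m-3)$ for $m\ge4$.

Apply this to $e_\gamma$, using $\|\partial_{x_j}^4e_\gamma\|\le L$ and $\|\partial_u^4e_\gamma\|\le Lb^4$. We obtain
$$\|\partial_{x_j}^2e_\gamma\|\le L\lambda^{1/4},\qquad b^{-2}\|\partial_u^2e_\gamma\|\le L(\lambda^{1/2}b^{-2}+\lambda^{1/4}). \tag{A12}$$

The functions $f,\partial_1^2f,\dots,\partial_d^2f$ are linearly independent, as one sees by taking Fourier transforms of the nonzero function $f\in L^2(\mathbb R^d)$. In particular, (A12) and $\|\partial_{x_j}^2(h_\gamma\circ\gamma)\|\le La_j^2$ imply $a_j\ge1/L$.

Let $G^*$ be the $L^2(P)$ Gram matrix of the functions $f+\partial_j^2f/(2a_j^2)$, $j\le d$, followed by $f$. Its eigenvalues lie in $[1/L,L]$.

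Let $G$ be the empirical Gram matrix of the vectors $\partial F/\partial\theta_j$. By (3) and (A11), replacing $\hat h$ by $h_\gamma$ changes $G$ by at most $L\delta$. Hoeffding's inequality on the net replaces empirical by population inner products at a cost of $Ln^{-1/2}$. Then (A12) gives, uniformly on $\mathcal G$,
$$\|G-G^*\|\le\beta(b):=L(\lambda^{1/2}b^{-2}+\lambda^{1/5}). \tag{A13}$$
This is polynomially small because $\eta<1/4$. So the eigenvalues of $G$ also lie in $[1/L,L]$.

**Step 4: one sweep.** Suppose $Q(\gamma)\le\Lambda$ and $b>\lambda^\eta$. Write $\mathcal J(\tau)=J(\alpha,\gamma\circ(1+\tau))$ and $\hat g=\nabla\mathcal J(0)=\nabla_\theta\hat Q$.

For $|\tau|\le1/\log n$, equations (A1) and (A2) bound the second derivatives of $F_i$ in $\tau$ by $L$, and those of $\langle e,F\rangle_n$ by $L\lambda$. Let $G(\tau)$ be the Gram matrix of the Jacobian at $\tau$. From (2),
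$$\nabla\mathcal J(\tau)=\hat g+G\tau+O(L|\tau|^2+L\lambda|\tau|),\qquad G(\tau)=G+O(L|\tau|). \tag{A14}$$

As long as the resulting weights are positive, the unique solution of the strictly convex problem (4) is
$$\tau^{k+1}=\tau^k-G(\tau^k)^{-1}\nabla\mathcal J(\tau^k).$$
The first iterate is $\tau^1=-G^{-1}\hat g$, with $|\tau^1|\le L\lambda$. If $|\tau^k|\le2|\tau^1|$, then (A14) gives $\tau^{k+1}=\tau^1+O(L\lambda|\tau^1|)$. By induction this estimate holds for all inner iterates and for their limit, and all weights stay positive.

The increment $\Delta\theta=\log(1+\tau)$ of the sweep thus satisfies
$$\lambda^{6/5}/L\le|\Delta\theta|\le L\lambda,\qquad G^*\Delta\theta=-g+O\big(\beta(b)|\Delta\theta|+L\lambda\delta\big). \tag{A15}$$
The lower bound uses (A10) and (A11).

Integrating (A14) gives $\mathcal J(\tau)\le\mathcal J(0)-|\Delta\theta|^2/L$, so $\hat Q$ falls by at least this amount. The segment from $\theta$ to $\theta+\Delta\theta$ stays in $\mathcal G$, because $|g|\le L\lambda$ there.

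By (A11), the changes in $Q$ and $\hat Q$ along this segment differ by at most $L\lambda\delta|\Delta\theta|$. This is negligible beside $|\Delta\theta|^2/L$, by (A15). Hence $Q$ also falls by at least $|\Delta\theta|^2/L$.

By induction, all sweeps up to $T$ obey (A15) and stay in $\mathcal G$, and
$$\sum_{r<T}|\Delta\theta^{(r)}|^2\le L\lambda. \tag{A16}$$
Since $|\Delta\theta|\le L\lambda$, we also get $T\ge1/(L\lambda)$.

**Step 5: a nearly conserved quantity.** The last row of $G^*$ is the gradient of
$$\Psi(\theta)=\|f\|^2\sum_{j=1}^{d+1}\theta_j-\frac14\sum_{j=1}^d\langle f,\partial_j^2f\rangle e^{-2\theta_j}.$$
On $\mathcal G$, this function and its second derivatives are bounded by $L$. Since $L\lambda\delta=o(g_b)$, (A15) gives
$$\Delta\Psi=-(1+o(1))g_b+O(\beta(b)|\Delta\theta|). \tag{A17}$$

Let $H$ be the sum of $g_b$ over the first $N\le T$ sweeps. By (A10), $\lambda\beta(b)^2\le Lg_b$. Summing (A17) and using Cauchy–Schwarz with (A16) yields $H\le L+L\sqrt H$, so $H\le L$.

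On the other hand, $H\ge cN\lambda^{6/5}$ by (A10). Thus $T\le L\lambda^{-6/5}$, which proves (i). ∎

### A.4. Proof of Theorem 2(ii)

**Step 1: properties of the signal.** The signal is a multiple of the derivative of a Gaussian density with variance $2$, and the kernel is a multiple of one with variance $1/(2a^2)$. For $a>1/2$ it follows that $f=\mathsf T_a\varphi$, where
$$\varphi(x)=C_a\,x\,e^{-x^2/(2v)+x^2/2},\qquad v=2-\frac1{2a^2}.$$
For $a\ge0.51$ we have $|C_a|\le Ca$ and $1/v-1/2\ge1/(8a^2)$. Hence $\|\varphi\|^2\le Ca^5$. In particular, $f$ satisfies Assumption 2.

For a function $h(ax)$, write $\|\cdot\|_a$ and $D$ for the univariate kernel norm of $h$ and its form from Lemma 1. Put $W=\|f\|_a^2$, so that $W\ge\|f\|^2=A^2/\sqrt8$.

The spectral weight in $W$ is proportional to $\omega^2\exp\{-(2-1/(4a^2))\omega^2\}$. Gaussian integration gives
$$\frac{D(f)}W=1-\frac3{8a^2-1},\qquad\langle f,f''\rangle=-\frac98\|f\|^2 .$$
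The off-diagonal entry of $G^*$ is therefore $-\zeta\|f\|^2$, with $\zeta=9/(16a^2)-1$.

**Step 2: the relevant weight stays at least $0.51$.** Steps are of size at most $L\lambda$. So it suffices to show that a sweep increases $a$ whenever $0.51\le a\le0.51+1/\log n$ and $r<T$. In this range $0<\zeta<2$, and (A15) gives
$$\Delta\log a=-\frac{\|f\|^2}{\det G^*}(g_a+\zeta g_b)+o(\lambda). \tag{A18}$$

Let $f_t=\mathsf T_a(\mathsf T_a+t)^{-1}f$. By (A8) and the univariate gradient formula,
$$g_a=\frac\lambda2\sqrt\chi\sum_lm_lD(f_{t_l})+\lambda_2a,\qquad\|h_\gamma\|_{\mathcal H}^2=\sqrt\chi\sum_lm_l\|f_{t_l}\|_a^2 .$$
For every $t$ we have
$$D(f_t)\le\|f_t\|_a^2\le W\min(1,t^{-2}).$$
Also $\|f_t-f\|_a^2\le t\|\varphi\|^2$, and both functions are represented by measures of total variation at most $\|\varphi\|$. Cauchy–Schwarz in the Fourier representation then gives $|D(f_t)-D(f)|\le C\sqrt t$.

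Let $l_*$ be the number of indices with $t_l\le1/\log n$. Since $\lambda^\eta<b\le L$,
$$l_*\ge\max\Big\{2,\ \frac{c\log n}{\log(1/q)}\Big\}.$$
The central binomial coefficients decrease and satisfy
$$M:=\sum_{l<l_*}m_l=2l_*m_{l_*}\ge\sqrt{l_*}.$$
The $t_l$ grow with ratio $q^{-2}$. Splitting the remaining indices at $t_l=\log n$ gives
$$\sum_{l\ge l_*}m_l\|f_{t_l}\|_a^2\le m_{l_*}W\Big\{1+o(1)+\frac{C\log\log n}{\log(1/q)}\Big\}\le\big(\tfrac14+o(1)\big)MW .$$

Using also $g_b\le\frac\lambda2\|h_\gamma\|_{\mathcal H}^2+\lambda_2b$, we obtain
$$g_a+\zeta g_b\le\frac\lambda2\sqrt\chi\,MW\Big\{\frac{D(f)}W+\frac14+\frac54\zeta+o(1)\Big\}+2\lambda_2(1+b).$$
The expression in braces equals $45/(64a^2)-3/(8a^2-1)+o(1)$, which is below $-0.07$ for large $n$.

For $b\ge1$ we have $\chi\ge b$ and $\log(1/q)\le1/b$, so $M\ge\sqrt b$. For $b\le1$ we have $\sqrt\chi\,M\ge1$. In both cases $\sqrt\chi\,M\ge(1+b)/2$.

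Finally, $A\ge20\sqrt\vartheta$ gives $W\ge141\vartheta$. Therefore $g_a+\zeta g_b\le-0.4\,\vartheta\lambda$, and (A18) is positive. We conclude that
$$0.51\le a^{(r)}\le\vartheta^{-1}\log^2n\qquad\text{for all }r\le T, \tag{A19}$$
where the upper bound comes from $Q\le\Lambda$.

**Step 3: crossing the bottleneck.** By (A19), $\|\varphi\|\le L$ along the trajectory, so $B_1\le Lt_1^2$. For $b\le\lambda^{1/6}$,
$$\operatorname{Cov}_\pi(l,B_l)\le\pi_1B_1+\|f\|^2\sum_{l\ge2}l\pi_l\le L\lambda^2b^{-4}+Cb^8 .$$
For such $b$, (A9) gives $g_b\le C\lambda b+L\lambda^2b^{-4}$.

Let $r_1$ be the last index before $T$ with $b\ge\lambda^{1/5}\log^3n$. Let $r_2$ be the first later index with $b\le\lambda^{1/5}$. Then $r_2\le T$, because $\eta>1/5$. During the $N=r_2-r_1$ sweeps between them,
$$g_b\le L\lambda^{6/5},\qquad\beta(b)\le L\lambda^{1/10}.$$

Over these sweeps $\log b$ falls by at least $3\log\log n$. By (A19), the terms of $\Psi$ involving $a$ change by at most $\|f\|^2(2\log\log n+C)$. So $\Psi$ falls by at least $1$ for large $n$.

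Summing (A17) and applying (A16) gives
$$1\le LN\lambda^{6/5}+L\lambda^{1/10}\sqrt{N\lambda}=LN\lambda^{6/5}+L\sqrt{N\lambda^{6/5}} .$$
Hence $T\ge N\ge\lambda^{-6/5}/L$. ∎
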